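# A Short Proof of Yamasaki's Derivative Formula for the Conditional Gauss Variational Problem

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Fix a locally compact Hausdorff space $\Omega$ and a symmetric Borel kernel $G:\Omega\times\Omega\to(-\infty,+\infty]$ that is bounded below on compact sets. Unless called signed, measures are non-negative Radon measures of compact support. Write

$$\langle f,\mu\rangle=\int f\,d\mu,\qquad G(u,\mu)=\int G(u,v)\,d\mu(v),\qquad (\mu,\nu)=\langle G(\cdot,\mu),\nu\rangle,$$

and put $E=\{\mu;\ (\mu,\mu)<\infty\}$. Take a set $B\subset\Omega$ measurable for all $\mu\in E$, and put $E_B=\{\mu\in E;\ \mu(\Omega-B)=0\}$. We are given functions $f,g_1,\dots,g_n$ on $B$, summable for all $\mu\in E_B$. With $g=(g_1,\dots,g_n)$, set

$$A\mu=\langle g,\mu\rangle\in R^n,\qquad I(\mu)=(\mu,\mu)-2\langle f,\mu\rangle .$$

The conditional Gauss variational problem asks for

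$$V(z)=\inf\{I(\mu);\ \mu\in S(z)\},\qquad\text{where } S(z)=\{\mu\in E_B;\ A\mu=z\}.$$

The set of minimizers is denoted by $S_0(z)$. The kernel need not be of positive type, and $E_B$ need not be convex.

M. Ohtsuka [5] constructed Lagrange multipliers for minimizers that satisfy an independence condition. M. Yamasaki [6, Theorem 13] proved that such a minimizer $\mu$ has exactly one multiplier $w(\mu)$. His study of the condition culminates in the formula [6, Theorem 22]

$$\lim_{\varepsilon\to+0}\frac{V(z_0+\varepsilon x)-V(z_0)}{\varepsilon}=2\inf_\mu\ x\cdot w(\mu),$$

where $\mu$ runs over the independent minimizers at $z_0$. For this formula $B$ is compact, $G$ and $-f$ are lower semicontinuous, $f<\infty$, $g$ is continuous, and $z_0$ is $x$-regular in the sense recalled in §4. We regard it as the main theorem of [6]. We prove it in full, together with the multiplier theorem on which its statement depends.

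The proof in [6] has three substantial steps that we avoid. It decomposes a minimizer into a "full system of components" by a separation argument (Lemma 4, later generalized in [7]). It separates a second time to place $z_0$ in a moving polyhedral cone (Theorem 21). It also proves that the multipliers and the mutual energies of all the components converge (Lemma 8 and its corollary). The first two steps become unnecessary when cones are replaced by the *linear space* of signed measures dominated by a multiple of $\mu$. The third is replaced by the algebraic identity (11).

Several ingredients are borrowed. The variation that proves (3) is Ohtsuka's ([5, Theorem 2.1], reproduced in [6, Proposition 9]). Varying the density of a minimizer is a usual way to obtain Euler–Lagrange conditions; see for instance [1, §5]. Estimating a value function from both sides by transferring minimizers is the scheme of [6] and of J. M. Danskin's theorem [3]. For infinite-dimensional programs with differentiable data, see F. Lempio and H. Maurer [4]. No result of these papers is assumed below.

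In §2 we introduce the space of variations. The multiplier theorem is proved in §3 and the derivative formula in §4. Some by-products, not needed for these proofs, are collected in §5.

## §2. Dominated variations

For $\mu\in E_B$ put $h_\mu=G(\cdot,\mu)-f$. Let $L(\mu)$ be the linear space of signed measures $\sigma$ such that $|\sigma|\le C\mu$ for some $C>0$. If $f$ or $g$ takes infinite values, it does so on a set that is null for every measure in $E_B$, so conventions on that set play no part.

LEMMA 1. *Let $\mu,\nu\in E_B$ with $(\mu,\nu)<\infty$, the case $\nu=0$ included. Let $|\sigma|\le C\mu$ and $\tau=\sigma+\nu$. For $0\le t\le 1/C$ we have $\mu+t\tau\in E_B$ and*

$$I(\mu+t\tau)=I(\mu)+2t\langle h_\mu,\tau\rangle+t^2(\tau,\tau),\tag{1}$$

*with finite coefficients.*

PROOF. Clearly $\mu+t\tau\ge0$. The measure $\lambda=\mu+\nu$ has finite energy and compact support. Since $G$ is bounded below on compact sets, $|G|$ is $\lambda\otimes\lambda$-summable. As $\mu,\tau\in L(\lambda)$, all the integrals converge absolutely and we may expand. ∎

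DEFINITION 1 (Ohtsuka). A *system of components* of $\mu\in E_B$ consists of measures $\mu_1,\dots,\mu_n\le\mu$ with $\det(A\mu_1,\dots,A\mu_n)\ne0$. We call $\mu$ *independent* if it has such a system. The independent members of $S_0(z)$ form the set $S_{0i}(z)$.

Components belong to $L(\mu)$. Hence an independent $\mu$ satisfies

$$A(L(\mu))=R^n.\tag{2}$$

## §3. The multiplier of an independent minimizer

A property holds *n.e.* on $B$ if every compact subset of $B$ on which it fails throughout is null for all measures in $E$.

THEOREM 1. *Let $\mu\in S_{0i}(z)$. Exactly one vector $w=w(\mu)\in R^n$ satisfies*

$$h_\mu\ge w\cdot g\quad\text{n.e. on }B,\tag{3}$$

$$h_\mu\le w\cdot g\quad\mu\text{-a.e.}\tag{4}$$

*For this vector,*

$$\langle h_\mu,\sigma\rangle=w\cdot A\sigma\quad\text{for all }\sigma\in L(\mu).\tag{5}$$

*In particular, $w$ solves the equations $w\cdot A\mu_k=\langle h_\mu,\mu_k\rangle$ for every system of components of $\mu$, and*

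$$V(z)=z\cdot w-\langle f,\mu\rangle=2z\cdot w-(\mu,\mu).$$

PROOF. Since $\mu$ is a minimizer, (1) shows that

$$\langle h_\mu,\tau\rangle\ge0\quad\text{whenever $\tau$ is as in Lemma 1 and }A\tau=0.\tag{6}$$

Taking $\tau=\pm\sigma$, we see that the linear functional $\langle h_\mu,\cdot\rangle$ on $L(\mu)$ vanishes on the kernel of $A$. By (2), there is a unique $w$ satisfying (5). Applying (5) to the restrictions of $\mu$ to measurable sets gives $h_\mu=w\cdot g$ $\mu$-a.e., and hence (4).

Suppose that (3) fails. By restricting a measure of $E$ to a suitable compact set, we obtain a nonzero $\nu\in E_B$ with $G(\cdot,\mu)<f+w\cdot g$ $\nu$-a.e. Thus $(\mu,\nu)<\infty$ and $\langle h_\mu,\nu\rangle<w\cdot A\nu$. By (2), choose $\sigma\in L(\mu)$ with $A\sigma=-A\nu$. Then (5) gives

$$\langle h_\mu,\sigma+\nu\rangle=\langle h_\mu,\nu\rangle-w\cdot A\nu<0,$$

contrary to (6).

If $w'$ also satisfies (3) and (4), the set where (3) fails for $w'$ is $\mu$-null by inner regularity. So $h_\mu=w'\cdot g$ $\mu$-a.e. Then $w'$ satisfies (5), and $w'=w$. The last assertions are the cases $\sigma=\mu_k$ and $\sigma=\mu$ of (5). ∎

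## §4. Directional derivatives of $V(z)$

Throughout this section $B=K$ is compact, $G$ is lower semicontinuous, $f<\infty$ is upper semicontinuous, and $g$ is finite and continuous. Fix $b\ge0$ with $G\ge-b$ on $K\times K$ and $f\le b$ on $K$.

We need two textbook facts about measures on $K$ in the vague topology (see [2]).

(a) A net of measures of bounded total mass has a convergent subnet.

(b) The quantities $(\mu,\nu)$ and $-\langle f,\mu\rangle$ are lower semicontinuous functions of the non-negative measures $\mu,\nu$, with values in $(-\infty,+\infty]$. Hence so is $I(\mu)$.

Fact (a) is the Banach–Alaoglu theorem. Fact (b) holds because these integrals are the suprema of the corresponding integrals of continuous minorants of $G$ and $-f$. We use nets because $K$ need not be metrizable.

DEFINITION 2. Let $x\in R^n$. The point $z_0$ is *$x$-regular* if the following conditions hold.

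(D.1) $S_{0i}(z_0)$ is nonempty.

(D.2) For some $\varepsilon_0>0$ and every sequence $\varepsilon_p\to0$ in $(0,\varepsilon_0)$, one can choose $\mu_p\in S_0(z_0+\varepsilon_px)$ and systems of components $\{\mu_{p,k}\}$ of $\mu_p$ with

$$\sup_p\mu_p(K)<\infty,\qquad\liminf_{p\to\infty}|\det(A\mu_{p,1},\dots,A\mu_{p,n})|>0.$$

The definition in [6] also demands that the systems be full, meaning $\sum_k\mu_{p,k}=\mu_p$. We do not need this.

THEOREM 2. *Under the assumptions of this section, if $z_0$ is $x$-regular, then*

$$\lim_{\varepsilon\to+0}\frac{V(z_0+\varepsilon x)-V(z_0)}{\varepsilon}=2\min\{x\cdot w(\mu);\ \mu\in S_{0i}(z_0)\}.$$

*In particular, the limit is finite and the minimum is attained.*

PROOF. Denote the difference quotient by $\Delta(\varepsilon)$.

*Upper bound.* Given $\mu\in S_{0i}(z_0)$, choose $\sigma\in L(\mu)$ with $A\sigma=x$. For small $\varepsilon$ we have $\mu+\varepsilon\sigma\in S(z_0+\varepsilon x)$. So (1) and (5) give

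$$\limsup_{\varepsilon\to+0}\Delta(\varepsilon)\le2x\cdot w(\mu)\quad\text{for every }\mu\in S_{0i}(z_0).\tag{7}$$

*A limiting minimizer.* Choose $\varepsilon_p\to+0$ with $\Delta(\varepsilon_p)\to\liminf_{\varepsilon\to+0}\Delta(\varepsilon)$, and take $\mu_p$ and $\mu_{p,k}$ from (D.2). By (a), pass to a subnet along which $\mu_p\to\mu^*$ and $\mu_{p,k}\to\mu_k^*$ for each $k$. Then $A\mu^*=z_0$. By (b), (7) and (D.1),

$$I(\mu^*)\le\liminf I(\mu_p)\le\limsup I(\mu_p)\le V(z_0)<\infty .$$

Since $f\le b$, the energy of $\mu^*$ is finite. Therefore

$$\mu^*\in S_0(z_0),\qquad I(\mu_p)\to I(\mu^*).\tag{8}$$

By (D.2), the $\mu_k^*$ form a system of components of $\mu^*$, so $\mu^*$ is independent.

Write $x=\sum_ky_{p,k}A\mu_{p,k}$ and put $\sigma_p=\sum_ky_{p,k}\mu_{p,k}$. The coefficients converge by Cramer's rule. So there are a constant $C>0$ and a signed measure $\sigma^*$ such that, on a tail of the net,

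$$A\sigma_p=x,\qquad -C\mu_p\le\sigma_p\le C\mu_p,\qquad\sigma_p\to\sigma^*\ \text{vaguely}.\tag{9}$$

In the limit, $A\sigma^*=x$ and $-C\mu^*\le\sigma^*\le C\mu^*$.

*Lower bound.* Once $C\varepsilon_p\le1$, the measure $\mu_p-\varepsilon_p\sigma_p$ belongs to $S(z_0)$, and (1) yields

$$\Delta(\varepsilon_p)\ge2\langle h_{\mu_p},\sigma_p\rangle-\varepsilon_p(\sigma_p,\sigma_p).\tag{10}$$

The last term tends to $0$, because $|G|\le G+2b$ and $f\le b$ give

$$|(\sigma_p,\sigma_p)|\le C^2\{I(\mu_p)+2b\mu_p(K)+2b\mu_p(K)^2\}.$$

For the first term we use the identity

$$\langle h_{\mu_p},\sigma_p\rangle=(\mu_p,\ \sigma_p+C\mu_p)-\langle f,\ \sigma_p+2C\mu_p\rangle-C\,I(\mu_p).\tag{11}$$

Every measure on the right is non-negative. Thus (b) applies to the first two terms, while the third converges by (8). The same identity holds for $\mu^*$ and $\sigma^*$, so by (5)

$$\liminf\,\langle h_{\mu_p},\sigma_p\rangle\ge\langle h_{\mu^*},\sigma^*\rangle=x\cdot w(\mu^*).$$

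Combining this with (10) and (7), we obtain

$$2x\cdot w(\mu^*)\le\liminf_{\varepsilon\to+0}\Delta(\varepsilon)\le\limsup_{\varepsilon\to+0}\Delta(\varepsilon)\le2x\cdot w(\mu)$$

for every $\mu\in S_{0i}(z_0)$. Since $\mu^*$ is one of these measures, the theorem follows. ∎

## §5. Complements

In [6, Lemma 9 and Proposition 15], condition (D.2) is verified by a further construction. Its hypotheses include $g_k\ge0$ and $S_0(z)=S_{0i}(z)$ for all $z$ near $z_0$. Given minimizers of bounded mass, the derivative formula needs no sign condition, and independence at $z_0$ alone is enough.

THEOREM 3. *Let $K,G,f,g$ be as in §4. Suppose that $S_0(z_0)=S_{0i}(z_0)\ne\emptyset$. Suppose also that, for all small $\varepsilon>0$, the set $S_0(z_0+\varepsilon x)$ contains a measure of mass at most a fixed constant. Then the formula of Theorem 2 holds.*

PROOF. Follow the proof of Theorem 2 with these minimizers as the $\mu_p$. The components $\mu_{p,k}$ served only to show that $\mu^*$ is independent and to produce (9). Independence now follows from (8) and the hypothesis.

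To obtain (9), consider the Gram matrix $\Gamma(\mu)=(\langle g_jg_k,\mu\rangle)$. If $\Gamma(\mu^*)a=0$, then $\int(a\cdot g)^2d\mu^*=0$. So $a$ is orthogonal to $A(L(\mu^*))=R^n$, and $a=0$. Since $\Gamma(\mu_p)\to\Gamma(\mu^*)$, the vectors $a_p=\Gamma(\mu_p)^{-1}x$ are eventually defined and converge. The signed measures $\sigma_p=(a_p\cdot g)\mu_p$ satisfy (9). ∎

REMARK 1. The argument of §3 also proves the version for semi-infinite programs [6, Theorem 6]. Let $A:P\to R^n$ and $\ell:P\to R$ be additive and positively homogeneous on a convex cone $P$, and extend them linearly to $P-P$. Let $\bar x$ minimize $\ell$ on $\{x\in P;\ Ax=z\}$. Suppose that $x_k,\ \bar x-x_k\in P$ and that $Ax_1,\dots,Ax_n$ form a basis.

Let $L$ be the span of $\bar x,x_1,\dots,x_n$. For $\sigma\in L$ and $\nu\in P\cup\{0\}$ we have $\bar x+t(\sigma+\nu)\in P$ for small $t>0$. Hence $\ell(\sigma+\nu)\ge0$ whenever $A(\sigma+\nu)=0$. Taking $\nu=0$ gives $\ell=w\cdot A$ on $L$ for a unique $w$. Taking $A\sigma=-A\nu$ gives $\ell\ge w\cdot A$ on $P$. Thus $w$ maximizes $z\cdot w'$ among the $w'$ with $w'\cdot A\le\ell$ on $P$, and the maximum is $\ell(\bar x)$. For any maximizer $w'$, the functional $\ell-w'\cdot A$ is non-negative on $P$ and vanishes at $\bar x$. It therefore vanishes at each $x_k$, and $w'=w$.

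REMARK 2. In the setting of §1, suppose that $E_B$ is convex and $z$ is interior to $A(E_B)$. Then every $\mu\in S_0(z)$, independent or not, has a multiplier [6, Theorem 12]. This follows from (6), which does not use independence, by the usual duality argument.

Indeed, all mutual energies in $E_B$ are now finite. So (6) applies on the convex cone $T=\{\nu-s\mu;\ \nu\in E_B,\ s\ge0\}$, and $A(T)=R^n$. Put

$$q(y)=\inf\{\langle h_\mu,\tau\rangle;\ \tau\in T,\ A\tau=y\}.$$

By (6), $q(y)\ge-\langle h_\mu,\tau'\rangle$ for any $\tau'\in T$ with $A\tau'=-y$. Thus $q$ is finite and sublinear, and the Hahn–Banach theorem gives $w$ with $w\cdot y\le q(y)$ for all $y$. The choices $\tau=\nu\in E_B$ give (3), and $\tau=-\mu$ then gives (4). If $h_\mu-w\cdot g$ is lower semicontinuous on $B$, the set where it is positive is relatively open and $\mu$-null. In that case (4) holds at every point of $B$ in the support of $\mu$.
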